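\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[ruled]{algorithm2e}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{example}{Example}
\newtheorem{remark}{Remark}
\DeclareMathOperator{\conv}{conv}
\def\R{\mathbb{R}}
\def\opt{\mathrm{opt}}

\title{The oracle complexity of robust optimization\\ over a hidden integer program}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We consider min-max-robust counterparts of binary optimization problems whose feasible set is accessible only through a linear optimization oracle. In general, exponentially many oracle calls are needed. We ask what happens if the oracle hides an integer program with $n$ binary variables and $q$ constraints. We present a randomized algorithm that solves the robust problem exactly, for any uncertainty set, with $2^{O(\sqrt{n\log n\log q})}$ calls in expectation. The constraints may have arbitrary real coefficients, and their number need not be known. Conversely, for $n\le q\le 2^n$, every algorithm needs $2^{\Omega(\sqrt{n\log q})}$ calls, even for two scenarios and small integer coefficients. For programs of polynomial size, the oracle complexity is thus $2^{\tilde\Theta(\sqrt n)}$. We also show that, if a dual bound can be proved by a branch-and-bound tree with $T$ leaves, establishing it through the oracle can require $n^{\Omega(\log T)}$ calls, which matches a classical search procedure.
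\end{abstract}

\section{Introduction}

A solver for a combinatorial optimization problem is often available long before anyone considers uncertainty in its data. It is then attractive to address the uncertain problem by calling this solver repeatedly, without looking inside. Formally, let $\emptyset\ne X\subseteq\{0,1\}^n$ and assume that an oracle LIN-O returns, for any $c\in\R^n$, an optimizer of
\begin{equation}\label{P}\tag{P}
\min\;c^\top x\quad\text{s.t. }x\in X.
\end{equation}
Given a compact uncertainty set $U\subseteq\R^{n+1}$, the task is to solve
\begin{equation}\label{R}\tag{R}
\min\;f(x):=\max_{(c_0,c)\in U}c^\top x+c_0\quad\text{s.t. }x\in X.
\end{equation}
Bettiol, Buchheim, De Santis, and Rinaldi~\cite{bbdr} devise a branch-and-bound method \texttt{BB-SD} for this setting. Its dual bounds come from the relaxation
\begin{equation}\label{C}\tag{C}
\min\;f(x)\quad\text{s.t. }x\in\conv(X),
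\end{equation}
which is solved by simplicial decomposition. They compare this method experimentally with the other general approach to~\eqref{R}, in which an integer programming formulation of $X$ is handed to a solver.

This comparison suggests a question. Suppose that $X$ has a small formulation, but that we only get to see the oracle. Does the mere existence of the formulation reduce the number of calls needed? Here, a \emph{formulation of size $q$} is a system of $q$ linear inequalities, in the variables exposed by the oracle, whose set of binary solutions is $X$; see Kaibel and Weltge~\cite{kw} for formulations without additional variables. We count oracle calls only, as is natural when~\eqref{P} is expensive, and do not restrict other computations.

We show that a hidden formulation helps considerably, but does not lead to a polynomial bound. If $X$ has a formulation of size $q\ge2$, then
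\[
2^{O(\sqrt{n\log n\log q})}
\]
calls suffice in expectation, whatever $U$ and the coefficients of the formulation are. In fact, $q$ only has to count the constraints that exclude points at least as good as the optimum. On the other hand, for $n\le q\le2^n$, we prove that
\[
2^{\Omega(\sqrt{n\log q})}
\]
calls are necessary, already for two scenarios. The two exponents differ by a factor of $O(\sqrt{\log n})$. We then answer the same question for a hidden branch-and-bound tree in place of a hidden formulation.

The closest earlier result is due to Buchheim~\cite{buchheim}, who shows unconditionally that~\eqref{R} requires exponentially many calls for unrestricted $X$. Our upper bound implies that a lower bound of $2^{\Omega(n)}$ can only come from sets all of whose formulations have exponential size, while our lower bound shows that polynomially many calls are insufficient even for formulations of size $n$. Polynomial bounds are known for special sets $U$, such as budgeted uncertainty~\cite{bs}, and for the relaxation~\eqref{C}~\cite{bk17,bk24}. We are not aware of an earlier subexponential bound for~\eqref{R} with general $U$ and a general compact formulation.

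Similar exponents occur in learning theory. Formulas in disjunctive normal form of polynomial size can be learned properly with $2^{\tilde O(\sqrt n)}$ queries~\cite{hr,hkss}, and this is tight for equivalence queries alone~\cite{angluin,hkss}. These upper bounds concern clauses rather than general inequalities. The lower bounds do not carry over to an optimization oracle, which can answer membership queries and search any halfspace for a feasible point. Alman, Patel, and Servedio~\cite{aps} learn functions of a fixed number of halfspaces from random examples in time $2^{\tilde O(\sqrt n)}$, which is an approximate rather than an exact task.

Our sampling step follows an argument for disjoint pairs of sets due to Alon and Frankl~\cite{af}, in the form given by Hunter, Milojevi\'c, Sudakov, and Tomon~\cite{hmst}. They take a union bound over the possible unions of a sample. We use its possible sums, together with a peeling argument that applies to arbitrary halfspaces. Our lower bound combines random sparse tests, as in Angluin's approximate fingerprints~\cite{angluin}, with a quantitative version of hiding sets~\cite{kw} and the familiar device of replacing a variable by the parity of two variables.

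Section~\ref{sec:upper} describes and analyzes the algorithm. The hard instances are constructed in Section~\ref{sec:lower}, and branch-and-bound trees are treated in Section~\ref{sec:bb}. Section~\ref{sec:concl} lists open questions. Throughout, $\log$ is the binary logarithm, $|x|$ is the sum of the entries of $x$, and $\opt$ is the optimal value of~\eqref{R}.

\section{Computation of optimal solutions}\label{sec:upper}

We call a nonempty system of linear inequalities a \emph{certificate} for~\eqref{R} if all its inequalities are valid for $X$ and every $x\in\{0,1\}^n\setminus X$ with $f(x)\le\opt$ violates at least one of them. A formulation of $X$ is a certificate for every $U$, but certificates can be much smaller than formulations. Branching on variables does not benefit from a small certificate, as the following version of Jeroslow's example~\cite{jeroslow} shows.

\begin{example}
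Let $n$ be odd, $X=\{0,1\}^n$, and $f(x)=\max\{|x|-\frac n2,\frac n2-|x|\}$. Any valid inequality is a certificate, and $\opt=\frac12$. The relaxation~\eqref{C} has value zero as long as fewer than $\frac n2$ variables are fixed. Hence \texttt{BB-SD} processes more than $2^{n/2}$ nodes.
\end{example}

We therefore use cutting planes instead of branching.

\subsection{General approach}

The main subroutine, denoted by SEP, tries to cut off several points at once. Given $s_1,\dots,s_t\in\{0,1\}^n$ with $t\le n$, it returns an inequality that is valid for $X$ and violated by all $s_i$, or reports that there is none.

\begin{lemma}\label{lem:sep}
SEP can be realized with $n^{O(1)}$ calls of LIN-O.
\end{lemma}
\begin{proof}
Up to scaling, the desired inequalities are the points of the polyhedron
\[
\{(c,\gamma)\in\R^{n+1}\mid c^\top x\ge\gamma\ \ \forall x\in X,\quad c^\top s_i\le\gamma-1\ \ \forall i\}.
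\]
All coefficients in this description belong to $\{0,\pm1\}$, and its separation problem is solved by one call of LIN-O. By~\cite[Theorem~6.4.1]{gls}, one can find a point of a rational polyhedron given by a separation oracle, or assert its emptiness, in oracle time polynomial in the dimension and the maximal encoding length of a defining inequality.
\end{proof}

By the minimax theorem, SEP succeeds if and only if~\eqref{C} has positive value for the uncertainty set $\{(c_0,c)\mid \|c\|_\infty\le1,\ c_0\ge-n,\ c^\top s_i+c_0\le0\ \forall i\}$. It is thus a problem of the type addressed by simplicial decomposition in~\cite{bbdr}.

Algorithm \texttt{SAMPLE-CUT} maintains an incumbent $x^*$ and the set $S$ of all better binary points that have not been cut off. In each iteration, it draws a few points from the best part of $S$ and passes them to SEP. It also tests the first of these points for feasibility. This takes one call, since the Hamming distance to a fixed point is an affine function on $\{0,1\}^n$.

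\begin{algorithm}[ht]
\caption{\texttt{SAMPLE-CUT}}
\SetKwInOut{Given}{given}\SetKwInOut{Output}{output}
\Given{oracle LIN-O and the function $f$}
\Output{optimizer $x^*$ of \eqref{R}}
\BlankLine
obtain some $x^*\in X$ from LIN-O\\
set $S:=\{x\in\{0,1\}^n\mid f(x)<f(x^*)\}$\\
\While{$S\ne\emptyset$}{
draw $t\in\{1,\dots,n\}$ and $j\in\{0,\dots,n\}$ independently and uniformly\\
let $S'$ consist of $\min\{2^j,|S|\}$ points of $S$ with smallest values of $f$\\
draw $s_1,\dots,s_t\in S'$ independently and uniformly\\
\If{$s_1\in X$}{set $x^*:=s_1$ and delete all $x$ with $f(x)\ge f(x^*)$ from $S$}
\If{SEP returns an inequality for $s_1,\dots,s_t$}{delete all points violating it from $S$}
}
\end{algorithm}

The set $S$ always contains every $x\in X$ with $f(x)<f(x^*)$. The result is therefore correct for every $X$, regardless of the random choices.

\subsection{Number of oracle calls}

If there is a certificate of size $q$, then $t$ random points excluded by it violate a common inequality with probability at least $q^{-t}$, in which case SEP succeeds. However, SEP may return a quite different inequality, tailored to the sample. Since $t$ will be far smaller than $n$, the usual arguments based on the VC-dimension do not show that this inequality cuts off any further point. The next lemma provides such a guarantee, using that the points are binary.

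\begin{lemma}\label{lem:sample}
Let $\emptyset\ne S'\subseteq\{0,1\}^n$ and $\delta>0$. Call an open halfspace \emph{light} if it contains at most $\delta|S'|$ points of $S'$. If $s_1,\dots,s_t\in S'$ are drawn independently and uniformly, then the probability that some light halfspace contains all of them is at most $(t+1)^n\,t!\,\delta^t$.
\end{lemma}
\begin{proof}
For each $y\in\R^n$ that lies in a light halfspace, fix one such halfspace $H(y)$. Call a tuple $(s_1,\dots,s_t)$ \emph{sorted} if, for all $i$, the barycenter $y_i$ of $s_i,\dots,s_t$ lies in a light halfspace and $s_i\in H(y_i)$.

Every tuple contained in a light halfspace has a sorted permutation. Indeed, its barycenter $y_1$ lies in that halfspace, so that $H(y_1)$ is defined. As the complement of $H(y_1)$ is convex, some point of the tuple belongs to $H(y_1)$. We put this point first and continue with the remaining ones.

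It remains to count the sorted tuples. Their sum can take at most $(t+1)^n$ values. The sum and $s_1,\dots,s_{i-1}$ determine $y_i$, which leaves at most $\delta|S'|$ choices for $s_i$. So there are at most $(t+1)^n(\delta|S'|)^t$ sorted tuples, and the claim follows.
\end{proof}

\begin{theorem}\label{th:upper}
Assume that~\eqref{R} has a certificate of size $q$. Then the expected number of oracle calls of \texttt{SAMPLE-CUT} is at most
\[
n^{O(1)}\min_{1\le t\le n}\;q^{t+1}(t+1)^{n/t}.
\]
This is polynomial for $q=1$, it is $2^{O(\sqrt{n\log n\log q})}$ for $2\le q\le2^n$, and it is $2^{o(n)}$ whenever $q=2^{o(n)}$.
\end{theorem}
\begin{proof}
Fix $t$ and define
\[
\delta:=\frac1{4qt\,(t+1)^{n/t}},\qquad S^*:=\{x\in S\mid f(x)\le\opt\}.
\]
At the beginning of each iteration we have $S^*\ne\emptyset$: if $x^*$ is not optimal, then $S^*$ contains an optimizer, and otherwise $S^*=S$. Call an iteration \emph{successful} if the incumbent becomes optimal in it, or if at least a fraction $\delta/2$ of $S^*$ is deleted. Since $S^*$ never grows and has at most $2^n$ elements, there are at most $2+2n/\delta$ successful iterations.

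Consider any iteration, conditioned on the previous ones. With probability $1/(n(n+1))$, the algorithm draws our value of $t$ and $j=\lfloor\log|S^*|\rfloor$. Then $S'\subseteq S^*$ and $|S'|>|S^*|/2$. We distinguish two cases.

Suppose that at least a fraction $1/(2t)$ of $S'$ belongs to $X$. All these points are optimal and better than $x^*$, so that the iteration is successful with probability at least $1/(2t)$.

Otherwise, more than a fraction $1-1/(2t)$ of $S'$ violates the certificate. One of its inequalities is then violated by at least a fraction $(1-1/(2t))/q$ of $S'$, and hence by all of $s_1,\dots,s_t$ with probability at least $\frac12q^{-t}$. In this event, SEP returns an inequality, and the points violating it form an open halfspace containing the sample. By Lemma~\ref{lem:sample}, the sample lies in a light halfspace with probability at most
\[
(t+1)^n(t\delta)^t=(4q)^{-t}\le\tfrac14q^{-t}.
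\]
With probability at least $\frac14q^{-t}$, we thus delete more than $\delta|S'|>\frac\delta2|S^*|$ points of $S^*$.

Altogether, each iteration is successful with conditional probability at least $q^{-t}/(4tn(n+1))$. The expected number of iterations is therefore at most
\[
(2+2n/\delta)\cdot4tn(n+1)\,q^t=O(n^5)\,q^{t+1}(t+1)^{n/t},
\]
and Lemma~\ref{lem:sep} yields the bound. The three special cases follow by choosing $t=n$, $t=\lceil\sqrt{n\log n/\log q}\,\rceil$, and $t=\lceil\sqrt{n/\log(2q)}\,\rceil$, respectively.
\end{proof}

\begin{remark}
Theorem~\ref{th:upper} also compares \texttt{SAMPLE-CUT} with other oracle algorithms on each single instance. Assume that $f$ is injective on $\{0,1\}^n$, which holds almost surely after the perturbation of scenarios considered in~\cite{bbdr}. Suppose that an algorithm that is correct for all $X$ and all oracles stops after the queries $c^1,\dots,c^N$, with answers $x^1,\dots,x^N$. Then the inequalities $(c^i)^\top x\ge(c^i)^\top x^i$ form a certificate. Indeed, if some $y\notin X$ with $f(y)\le\opt$ satisfied all of them, the same answers would be admissible for $X\cup\{y\}$, whose unique optimizer is $y$. The theorem thus applies with $q=N$.
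\end{remark}

\begin{remark}
The algorithm handles the set $S$ explicitly, so its running time is exponential. A subexponential running time would contradict the exponential time hypothesis: for $X=\{0,1\}^n$ and one scenario per clause, \eqref{R} contains the satisfiability problem on $n$ variables.
\end{remark}

\section{Construction of hard instances}\label{sec:lower}

We now show that the square root in Theorem~\ref{th:upper} cannot be improved. From here on, LIN-O returns the lexicographically smallest optimizer, so that the bounds do not depend on malicious tie-breaking.

\subsection{Hiding a point from the oracle}

The idea is to let $X$ imitate a fixed set $M$ that has no small formulation. Each point of $M$ will be missing from $X$ with tiny probability only. These rare omissions allow $X$ to have a small formulation, but the algorithm is unlikely to notice them.

\begin{lemma}\label{lem:hide}
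Let $\emptyset\ne M\subseteq\{0,1\}^n$. Let $M'\subseteq M$ be a random set and $y\in\{0,1\}^n$ a random point such that
\begin{itemize}
\item[(i)] each point of $M$ belongs to $M'$ with probability at least $1-\eta$,
\item[(ii)] each inequality valid for $M$ is violated by $y$ with probability at most $\eta$.
\end{itemize}
Consider an oracle algorithm whose random bits are independent of $(M',y)$. With probability at least $1-2N\eta$, its first $N$ queries and answers are the same for all feasible sets $X$ with $M'\subseteq X\subseteq M\cup\{y\}$.
\end{lemma}
\begin{proof}
For a query $c$, let $\tilde c:=c+\varepsilon(2^{n-1},\dots,2,1)$ with $\varepsilon>0$ sufficiently small. For every feasible set, the answer to $c$ is then the unique minimizer of $\tilde c$.

Fix the random bits and run the algorithm on $M$ for at most $N$ calls. The resulting queries $c^i$ and answers $m^i$ do not depend on $(M',y)$. With probability at least $1-2N\eta$, we have $m^i\in M'$ and $(\tilde c^i)^\top y\ge(\tilde c^i)^\top m^i$ for all $i$. In this event, $m^i$ is the answer to $c^i$ for every $X$ as in the statement, and the claim follows by induction on $i$.
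\end{proof}

To verify (ii), we will show that every large set of possible points $y$ has its barycenter in $\conv(M)$. For this, we use a standard fact.

\begin{lemma}\label{lem:entropy}
Let $\Omega$ be finite and $\emptyset\ne R\subseteq\Omega^k$. Let $\Delta_i$ be the total variation distance between the $i$-th coordinate of a uniformly random element of $R$ and the uniform distribution on $\Omega$. Then $2\sum_i\Delta_i^2\le\ln(|\Omega|^k/|R|)$.
\end{lemma}
\begin{proof}
Let $h_i$ be the entropy of the $i$-th coordinate, with natural logarithms. Pinsker's inequality gives $2\Delta_i^2\le\ln|\Omega|-h_i$, and subadditivity gives $\sum_ih_i\ge\ln|R|$.
\end{proof}

\subsection{The known constraints}

The first part of the formulation may be revealed to the algorithm. Its purpose is to ensure that each solution is either very sparse or very dense. We need the following matrix.

\begin{lemma}\label{lem:matrix}
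For large $k$ and $d:=\lfloor k/(7\log k)\rfloor$, there is a matrix $A\in\{1,\dots,k\}^{d\times k}$ such that
\begin{itemize}
\item[(i)] every nonzero $u\in\{0,\pm1\}^k$ with $Au=0$ has more than $k/100$ nonzero entries,
\item[(ii)] every set of at least $k/2$ indices contains the support of such a vector $u$.
\end{itemize}
\end{lemma}
\begin{proof}
Choose the entries independently and uniformly. A fixed $u\ne0$ satisfies $Au=0$ with probability at most $k^{-d}\le2^{-k/8}$. At most $(200e)^{k/100}\le2^{k/10}$ vectors in $\{0,\pm1\}^k$ have at most $k/100$ nonzero entries, so (i) holds for some $A$.

For (ii), note that $Aw$ takes at most $(k^2+1)^d\le2^{3k/7}<2^{k/2}$ values on binary vectors $w$. Hence two distinct binary vectors supported on the given set have the same image, and we take their difference.
\end{proof}

Let $k$ be large and let $\ell\ge3200$ be even. We use binary variables $z=(x,w,w')$, where $w,w'\in\{0,1\}^k$ and $x$ consists of $k$ blocks $x_1,\dots,x_k\in\{0,1\}^\ell$. Let $K$ be the set of binary solutions of
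\begin{equation}\label{eq:known}
\begin{aligned}
&Aw=Aw',\\
&|x_i|\le1+\ell(w_i+w_i'),&&|x_i|\le1+\ell(2-w_i-w_i'),&&i=1,\dots,k,\\
&2|x_i|\ge\ell(w_i-w_i'),&&2|x_i|\ge\ell(w_i'-w_i),&&i=1,\dots,k.
\end{aligned}
\end{equation}
The inequalities state that $|x_i|\le1$ if $w_i=w_i'$, and $|x_i|\ge\ell/2$ otherwise. We call $z\in K$ \emph{sparse} if $w=w'$ and \emph{dense} otherwise. Sparse points have $|x|\le k$. By Lemma~\ref{lem:matrix}(i), dense points have $|x|\ge k\ell/200>k$.

The two scenarios are given by
\[
f(z):=\max\{|x|-k,\;k-|x|\}.
\]
Let $Z:=\{z\in K\mid f(z)=0\}$ and $M:=K\setminus Z$, so that $f\ge1$ on $M$. The points of $Z$ are the sparse points with exactly one nonzero entry in each block. We can thus identify $Z$ with $\Omega^k$ for $\Omega=\{0,1\}\times\{1,\dots,\ell\}$.

\begin{lemma}\label{lem:cut}
Every inequality valid for $M$ is violated by fewer than $e^{-k/16}|Z|$ points of $Z$.
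\end{lemma}
\begin{proof}
Let $R\subseteq Z$ with $|R|\ge e^{-k/16}|Z|$, and let $\bar z=(\bar x,\bar w,\bar w)$ be its barycenter. It suffices to show $\bar z\in\conv(M)$.

By Lemma~\ref{lem:entropy}, at least $k/2$ indices $i$ satisfy $\Delta_i\le\frac14$. For each of them, we have $\frac14\le\bar w_i\le\frac34$. Moreover, there is a set $P_i$ of exactly $\ell/2$ positions at which $\bar x_i$ is at least $\lambda:=1/(2\ell)$, since otherwise $\Delta_i>\frac\ell2(\frac1\ell-\lambda)=\frac14$. By Lemma~\ref{lem:matrix}, there is $u\in\{0,\pm1\}^k$ with $Au=0$ whose support $D$ consists of such indices and satisfies $|D|>k/100\ge8$.

Draw a point of $R$ and a sign $\sigma\in\{\pm1\}$ independently and uniformly. For all $i\in D$, replace $x_i$ by the incidence vector of $P_i$, and replace $(w_i,w_i')$ by the binary pair with $w_i-w_i'=\sigma u_i$. The resulting point satisfies~\eqref{eq:known} and is dense. Its expectation $b$ thus belongs to $\conv(M)$. Outside $D$, it agrees with $\bar z$, and for $i\in D$ it has $w_i=w_i'=\frac12$.

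Now consider $a:=(\bar z-\lambda b)/(1-\lambda)$, which also agrees with $\bar z$ outside $D$. For $i\in D$, it has
\[
w_i=w_i'=\frac{\bar w_i-\lambda/2}{1-\lambda}\in[0,1],\qquad x_i\ge0,\qquad|x_i|=\frac{3/4}{1-\lambda}\le\frac78.
\]
As $|D|\ge8$, the point $a$ belongs to the polytope
\[
\{(x,w,w')\mid w=w'\in[0,1]^k,\ x\ge0,\ |x_i|\le1\ \forall i,\ |x|\le k-1\}.
\]
This polytope is integral, because the constraints on $x$ are cardinality constraints on a laminar family. All its integer points belong to $M$. Hence $a\in\conv(M)$, and so $\bar z=(1-\lambda)a+\lambda b\in\conv(M)$.
\end{proof}

\subsection{The hidden constraints}

We complete the formulation by random inequalities that remove all of $Z$, or all but one point of $Z$, while sparing almost all of $M$. They exploit that a small random set of positions often misses a sparse point, but almost never misses a dense one.

\begin{theorem}\label{th:lower}
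There is a constant $\gamma>0$ such that, for all sufficiently large $n$ and all $q$ with $n\le q\le2^n$, the following holds for some set $U$ of two scenarios. Suppose that a randomized algorithm makes at most $N$ oracle calls and solves~\eqref{R} with probability at least $\frac23$ whenever $X$ has a formulation of size at most $q$ with integer coefficients of absolute value at most $n^2$. Then
\[
N\ge2^{\gamma\sqrt{n\log q}}.
\]
This remains true if the algorithm only has to distinguish $\opt=0$ from $\opt\ge1$.
\end{theorem}
\begin{proof}
It suffices to prove the last statement. Let $L:=\log q$. By decreasing $q$ and $\gamma$, we may assume $L\le10^{-9}n$. Set $k:=\lceil\sqrt{nL}\,\rceil$ and let $\ell$ be the largest even integer with $k(\ell+2)\le n$. Then
\[
\ell\ge3200\qquad\text{and}\qquad L\ell\ge\frac{Ln}{2k}\ge\frac{\sqrt{nL}}4.
\]
We use $K$, $Z$, $M$, and $f$ as above, and fix the unused variables to zero by one inequality. So far, we have at most $4k+2d+1\le q/2$ inequalities.

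Let $Q:=\lfloor q/2\rfloor$ and $p:=L/(8k)\le\frac18$. Draw sets $J_1,\dots,J_Q$ of positions of $x$, including each position in each set independently with probability $p$. Independently, draw $y\in Z$ uniformly. Write $x(J)$ for the sum of the entries of $x$ in $J$, and let $g(z)$ be the number of coordinates in which $z$ agrees with $y$. The function $g$ is affine on $\{0,1\}^n$. For $\theta\in\{0,1\}$, let $X_\theta$ consist of all $z\in K$ with
\begin{equation}\label{eq:hidden}
n\,(|x|-k+1)\le n^2\,x(J_\nu)+\theta\,g(z),\qquad\nu=1,\dots,Q.
\end{equation}
Both sets have formulations as required. Inequality $\nu$ holds whenever $|x|\le k-1$ or $x(J_\nu)\ge1$; in particular, $0\in X_\theta$. A point $z\in Z$ with $x(J_\nu)=0$ satisfies it if and only if $\theta=1$ and $z=y$.

Let $M'$ arise from $M$ by deleting the dense points with $x(J_\nu)=0$ for some $\nu$. Then $M'\subseteq X_\theta$. A fixed point of $M$ is deleted with probability at most
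\[
Q(1-p)^{k\ell/200}\le e^{L-L\ell/1600}\le e^{-L\ell/3200}.
\]
Together with Lemma~\ref{lem:cut}, this shows that Lemma~\ref{lem:hide} applies with $\eta:=e^{-\sqrt{nL}/12800}$.

Next, let $E$ be the event that every $z\in Z$ has $x(J_\nu)=0$ for some $\nu$. For fixed $z\in Z$ and $\nu$, the equation $x(J_\nu)=0$ holds with probability $(1-p)^k\ge4^{-pk}=q^{-1/4}$. There are $\ell^k$ possible vectors $x$, so $E$ fails with probability at most $\ell^k\exp(-Qq^{-1/4})$. This tends to zero, since $n\le q$ implies $k\ln\ell\le2\sqrt{q\log q}\,\ln q$.

If $E$ occurs, then $X_0\subseteq M$ and $y\in X_1\subseteq M\cup\{y\}$, so that the optimal value is at least one for $X_0$ and zero for $X_1$. By Lemma~\ref{lem:hide}, with probability at least $1-o(1)-2N\eta$, the event $E$ occurs and the algorithm gives the same answer for both sets. One of these answers is then wrong. As the two error probabilities add up to at most $\frac23$, we obtain $N\ge1/(8\eta)$ for large $n$.
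\end{proof}

By Markov's inequality, the bound also holds, up to a constant factor, for the expected number of calls of an algorithm that never errs. For $q=n^\alpha$ with any fixed $\alpha\ge1$, Theorems~\ref{th:upper} and~\ref{th:lower} thus place the worst-case number of calls between $2^{\Omega(\sqrt{n\log n})}$ and $2^{O(\sqrt n\log n)}$.

\section{Comparison with branch-and-bound trees}\label{sec:bb}

Finally, we replace the hidden formulation by a hidden branch-and-bound tree of the type used in~\cite{bbdr}, except that we allow branching on any unfixed variable. A node is given by a set $F$ of fixings. Its \emph{bound} is the value of~\eqref{C} for the points of $X$ that satisfy $F$, and $+\infty$ if there are none. A tree \emph{proves} $\beta$ if all its leaves have bound at least $\beta$. For finite rational $U$, each bound can be computed with polynomially many calls~\cite{gls,bk17}.

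If a small tree exists, a moderately larger one can be found by the recursion of Ehrenfeucht and Haussler~\cite{eh} and Beame and Pitassi~\cite{bp}. We recall this known argument for comparison.

\begin{lemma}\label{lem:tree}
If a tree with $T\ge2$ leaves proves $\beta$, then a tree proving $\beta$ can be found by computing $n^{O(\log T)}$ bounds.
\end{lemma}
\begin{proof}
Define a procedure for a node $F$ and an integer $j\ge0$ as follows. It succeeds if the bound of $F$ is at least $\beta$. Otherwise, if $j>0$, it calls itself with $j-1$ for each of the at most $2n$ ways of fixing one more variable. If one of these calls succeeds, it adds the opposite fixing to $F$ and starts again. In all other cases, it fails.

Assume that $F$ is the root of a tree with at most $2^j$ leaves proving $\beta$. If this tree branches, one of its two subtrees has at most $2^{j-1}$ leaves. Moreover, additional fixings never increase the size of a smallest tree. By induction, the procedure succeeds. The number $N_j$ of bounds computed satisfies $N_0=1$ and $N_j\le(n+1)(1+2nN_{j-1})$. It remains to try $j=0,1,2,\dots$ at the root.
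\end{proof}

For explicitly given programs, finding small trees is hard under complexity assumptions; see Gl\"aser and Pfetsch~\cite{gp}. In the oracle model, we can show unconditionally that Lemma~\ref{lem:tree} is optimal up to the constant in the exponent, even among algorithms that do not branch.

\begin{theorem}\label{th:tree}
Let $n$ be sufficiently large and $T=2^h$ for an odd integer $h$ with $1\le h\le n^{1/4}$. Let $f(x)=\max\{|x|,n-|x|\}$, $r=\lfloor n^{2/3}\rfloor$, and $\beta=n-r$. Consider a randomized algorithm that decides whether $\opt\ge\beta$, correctly with probability at least $\frac23$ for every $X$. Then there is a set $X$ for which a tree with $T$ leaves proves $\beta=\opt$, but the algorithm makes $n^{\Omega(\log T)}$ calls in expectation.
\end{theorem}
\begin{proof}
Let $M$ consist of all binary $x$ with $|x|\le r$ or $|x|\ge n-r$. For a uniformly random set $J$ of $h$ indices, define
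\[
M':=\{x\in M\mid|x|\le r,\ x(J)<\tfrac h2\}\cup\{x\in M\mid|x|\ge n-r,\ x(J)>\tfrac h2\}.
\]
For $X=M'$, we have $\opt=\beta$. After branching on all variables in $J$, each leaf contains points of only one of the two parts, so that a single scenario shows that its bound is at least $\beta$. A fixed point of $M$ is missing from $M'$ with probability at most $2^h(r/n)^{h/2}\le\eta:=n^{-h/7}$.

Let $y\in\{0,1\}^n$ be uniformly random. To verify condition~(ii) of Lemma~\ref{lem:hide}, we pass to the coordinates $v_i=2x_i-1$. Every $v\in\{0,\pm1\}^n$ with at most $r$ nonzero entries is the midpoint of two points of $M$, obtained by replacing all its zeros by $1$ and by $-1$, respectively. Hence $\conv(M)$ contains all $v$ with $\|v\|_\infty\le1$ and $\|v\|_1\le r$. By Lemma~\ref{lem:entropy}, the barycenter $\bar v$ of any set containing at least a fraction $e^{-r^2/(2n)}$ of the cube satisfies $\|\bar v\|_2^2\le r^2/n$, and thus $\|\bar v\|_1\le r$. An inequality valid for $M$ is therefore violated by $y$ with probability less than $e^{-r^2/(2n)}\le\eta$.

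Let $N:=\lfloor1/(24\eta)\rfloor$ and suppose that the expected number of calls is at most $N/12$ for every choice of $M'$. The algorithm then stops on $M'$ within $N$ calls with probability at least $\frac{11}{12}$. Moreover, $f(y)<\beta$ with probability $1-o(1)$. By Lemma~\ref{lem:hide}, with probability at least $\frac56-o(1)$, the algorithm gives the same answer for $M'$ and $M'\cup\{y\}$ although the correct answers differ. This is impossible, as the two error probabilities add up to at most $\frac23$.
\end{proof}

In particular, no branching rule that accesses $X$ only through the oracle can keep the number of calls of \texttt{BB-SD} polynomial in $n$ and the size of a smallest tree.

\section{Conclusion}\label{sec:concl}

We have determined, up to logarithmic factors in the exponent, how many calls of a solver for a compact binary program are needed to solve its robust counterpart. The answer is $2^{\tilde\Theta(\sqrt n)}$, both for two scenarios and for arbitrary uncertainty sets. The upper bound uses $f$ only to order the binary points, so it holds for every known objective function.

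Two questions remain open. The first is whether the factor $\sqrt{\log n}$ in the exponent of Theorem~\ref{th:upper} is necessary. The second concerns very small formulations: one hidden constraint can be handled with polynomially many calls, whereas for two constraints we only obtain $2^{O(\sqrt{n\log n})}$ and have no superpolynomial lower bound.

\end{document}
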